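# Convergence of Transforms, Codes and Clusters in OCTOBOS Learning with a Sharp Sparsity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** The OCTOBOS algorithm of Wen, Ravishankar and Bresler learns a union of $n\times n$ sparsifying transforms by alternating between clustering with $s$-sparse coding and a transform update. Its known guarantee describes only accumulation points. We study the whole iterate sequence of the unmodified algorithm. For every data set, the Gram matrices of the transforms converge. The transforms themselves converge in every regular run, that is, whenever the transform update is unique at the accumulation points. For almost all data and every initialization, the convergence is linear, and every cluster that is not fitted exactly stops changing after finitely many iterations. Convergence of the complete iterate has a sharp threshold. If $2s\le n+1$, then for almost all data the transforms, codes and labels of every regular run converge. If $2s\ge n+2$, there is an open set of data and initializations on which a regular run changes a label infinitely often. This disproves the conjecture of Wen et al. that accumulation points almost surely have no ties. We prove the conjecture for accumulation points that satisfy a rigidity condition.

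**Keywords** Sparsifying transform learning · Union of transforms · Clustering · Convergence guarantees · Finite identification

## 1 Introduction

A sparsifying transform is a matrix that maps signals to nearly sparse vectors. When the data contain several kinds of structure, it is natural to learn several transforms and let each signal use the one that suits it best. Wen et al. (2015) introduced this model, called OCTOBOS, with an alternating learning algorithm whose steps have closed-form solutions.

In this work, we ask whether that algorithm settles on one model and one clustering. We first recall what is known, and then describe our results.

### 1.1 Transform Learning and Its Guarantees

Theorem 1 of Wen et al. (2015) states that the objective values converge and that the iterates are bounded. It also states that all accumulation points are fixed points and partial minimizers with a common objective value. It gives no rate, and it allows the iterates to move among different accumulation points.

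Their Theorem 2 adds stationarity, provided that no signal has a tie between clusters or sparse codes at an accumulation point. Their Conjecture 1 asserts that such ties have probability zero when the signals are drawn independently from an absolutely continuous distribution on a ball.

The labels pose a special difficulty. In $k$-means, a partition determines the centers, so descent forces finite termination (Selim and Ismail 1984). In OCTOBOS, the updated transform also depends on the previous codes. The same partition can therefore return infinitely often while the objective strictly decreases.

### 1.2 Our Contributions

#### 1.2.1 Highlights

(i) For all data, the Gram matrices $W_k^TW_k$ converge with finite length. So do the transforms in every regular run (Theorem 1).

(ii) For almost all data, convergence is linear from every initialization. All but at most $Kn(n-1)/(2(n-s))$ labels are eventually constant, where $K$ is the number of clusters. If $2s\le n+1$, every regular run converges in all its variables (Theorem 2).

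(iii) The condition $2s\le n+1$ is sharp for every regularization weight, and Conjecture 1 of Wen et al. is false (Theorem 3).

(iv) The conjecture holds at rigid accumulation points (Theorem 4).

#### 1.2.2 Related Work

Guarantees for accumulation points are known for a single transform (Ravishankar and Bresler 2015), for a flipping and rotation invariant model (Wen et al. 2017), and for blind compressed sensing with a union of transforms (Ravishankar and Bresler 2016). The last paper also remarks that its algorithms can fail to converge in certain scenarios. Bao et al. (2015) obtain whole-sequence convergence for a related unitary scheme after adding proximal terms, as in Attouch et al. (2010). Ravishankar et al. (2020) prove local linear convergence for one unitary transform under a generative model.

For Lloyd-type methods on sums of minima, Ding et al. (2024) bound the decay of gradients. Portales et al. (2024) prove convergence of Lloyd's iterates for the quantization of densities. We know of no earlier convergence result for the OCTOBOS labels.

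Several of our tools come from elsewhere. The summation argument in Lemma 2 follows Absil et al. (2005) and Attouch and Bolte (2009). Lemma 4 adapts the principle that Thom's regularity condition holds generically (Hironaka 1977). Genericity results for semialgebraic optimization under other perturbations appear in Drusvyatskiy et al. (2016). The saddle avoidance argument in Theorem 4 is that of Lee et al. (2016).

#### 1.2.3 Organization

Section 2 states the learning problem, and Sect. 3 describes the algorithm. Section 4 contains the results and their proofs. We conclude in Sect. 5. The Appendix lists the standard results that we use.

## 2 OCTOBOS Learning Formulation

### 2.1 Problem Formulation

Fix $n\ge2$, $1\le s\le n-1$ and $\lambda_0>0$. The signals are the columns $Y_i$ of $Y\in\mathbb R^{n\times N}$. Zero signals have no effect on learning, so we assume $Y_i\ne0$. Unmarked norms are Euclidean or Frobenius norms. For $B\in\mathbb R^{n\times n}$, let

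$$Q(B)=\|B\|^2-\log|\det B|.$$

This function depends only on $B^TB$, and its sublevel sets are compact sets of nonsingular matrices. It attains its minimum $Q_0>0$ exactly when $B^TB=I/2$.

The unknowns are transforms $W=(W_1,\dots,W_K)$, $s$-sparse codes $X_i$, and labels $\Gamma_i\in\{1,\dots,K\}$. The objective is

$$g(W,X,\Gamma)=\sum_{i=1}^N\Big(\|W_{\Gamma_i}Y_i-X_i\|^2+\lambda_0\|Y_i\|^2Q(W_{\Gamma_i})\Big).\tag{1}$$

We write $C_k=\{i:\Gamma_i=k\}$, and a subscript $C$ selects the columns indexed by $C$. For an $s$-element set $S$ of coordinates, with coordinate projection $P_S$, put

$$\mu_i(B,S)=\|(I-P_S)BY_i\|^2+\lambda_0\|Y_i\|^2Q(B),\qquad \mu_i(B)=\min_S\mu_i(B,S).$$

Minimizing (1) over codes and labels gives $f(W)=\sum_i\min_k\mu_i(W_k)$.

### 2.2 Patterns and Their Objectives

A *cluster pattern* $\omega$ is a nonempty set $C$ of signals together with $s$-element supports $S_i$, $i\in C$. Its objective is

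$$F_\omega(B,Y_C)=\sum_{i\in C}\mu_i(B,S_i)=\|E\|^2+\lambda Q(B),$$

where $\lambda=\lambda_0\|Y_C\|^2$ and $E_i=(I-P_{S_i})BY_i$. A *pattern* $\pi$ assigns a label and a support to every signal. Its objective $F_\pi(W)$ is the sum of the objectives of its nonempty clusters. Thus $f=\min_\pi F_\pi$.

When a single cluster pattern is under discussion, we write $F$ for $F_\omega$, $Y$ for $Y_C$, and $\nabla$ for the gradient in $B$. Set $G=B^TB$ and $\Psi=B^TE$. Then

$$\nabla F=2EY^T+2\lambda B-\lambda B^{-T},\qquad \nabla_YF=2\Psi+2\lambda_0Q(B)Y.\tag{2}$$

Multiplying the first formula by $B^T$, and then taking traces, gives

$$2\lambda G=\lambda I+2\lambda_0Q(B)YY^T-(\nabla_YF)Y^T+B^T\nabla F,\tag{3}$$

$$\lambda\log\det G=\lambda n-2F+\langle B,\nabla F\rangle.\tag{4}$$

At a stationary point, meaning one with $\nabla F=0$, equation (4) reads $\|E\|^2=\lambda(n/2-\operatorname{tr}G)$. Together with (2), this shows that at such a point

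$$E=0\iff \operatorname{tr}G=n/2\iff G=I/2.\tag{5}$$

## 3 Learning Algorithm and Properties

### 3.1 Algorithm

Algorithm A1 of Wen et al. (2015) starts from nonsingular transforms, $s$-sparse codes and labels $(W^0,X^0,\Gamma^0)$. It repeats two steps.

1. *Transform update.* If $C=C_k^t$ is nonempty, $W_k^{t+1}$ is a global minimizer of
$$h(B)=\|BY_C-X_C^t\|^2+\lambda Q(B),\qquad\lambda=\lambda_0\|Y_C\|^2.$$
If $C$ is empty, $W_k^{t+1}=W_k^t$.
2. *Sparse coding and clustering.* The label $\Gamma_i^{t+1}$ is the smallest $k$ minimizing $\mu_i(W_k^{t+1})$. For this $k$ and an optimal support $S_i^{t+1}$, set $X_i^{t+1}=P_{S_i^{t+1}}W_k^{t+1}Y_i$.

A *run* is any sequence generated in this way, with arbitrary choices among optimal transforms and supports. The initial codes are *thresholded* if they are computed from $(W^0,\Gamma^0)$ as in step 2.

We write $g^t$ for the objective value. For $t\ge1$, we write $\pi^t$ for the pattern, and put

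$$G_k^t=(W_k^t)^TW_k^t,\qquad \mu_i^t=\min_k\mu_i(W_k^t),\qquad \hat Y_i^t=(W^t_{\Gamma_i^t})^{-1}X_i^t.$$

The vector $\hat Y_i^t$ is the signal recovered from its code. The values $g^t$ decrease to a limit $g^*$, and $g^t=f(W^t)=F_{\pi^t}(W^t)$ for $t\ge1$.

### 3.2 A Property of the Transform Update

**Lemma 1** *Let $B_+$ minimize $h$, and put $J=X_C^tY_C^TB_+^T$. Then $J$ is symmetric positive semidefinite. For nonsingular $T$ with singular values $\tau_j$,*

$$h(TB_+)-h(B_+)=\|(T-I)J^{1/2}\|^2+\frac\lambda2\sum_j(\tau_j^2-1-2\log\tau_j).\tag{6}$$

*Each term of the sum is at least $(\tau_j-1)^2$.*

*Proof* For orthogonal $T$, the only part of $h(TB_+)$ that varies is $-2\operatorname{tr}(TJ^T)$. Since $T=I$ is optimal, $J$ is symmetric positive semidefinite. Stationarity gives $B_+(Y_CY_C^T+\lambda I)B_+^T=J+\lambda I/2$. Substituting this into the expansion of $h(TB_+)$ proves (6). The last claim follows from $\log\tau\le\tau-1$. □

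In particular, the update is unique exactly when $X_C^tY_C^T$ is nonsingular, as shown by Ravishankar and Bresler (2015). In that case (6) shows that $h$ has a positive definite Hessian at $B_+$. By the implicit function theorem, $B_+$ then depends analytically on the data and codes.

## 4 Convergence Analysis

### 4.1 Main Results

A run is *regular* if $X_{C_k}Y_{C_k}^T$ is nonsingular for every $k$ at every accumulation point. Equivalently, the transform update has a unique solution there. Some such condition is needed for $W^t$ to converge, since the update may flip the sign of an unused row at every iteration.

A sequence has *finite length* if the norms of its increments are summable. It *converges linearly* if its distance to its limit is $O(\rho^t)$ for some $\rho<1$. Constants may depend on the run.

**Theorem 1** *For every $Y$ and every run, the sequences $G_k^t$ and $\mu_i^t$ have finite length, and converge at rate $O(t^{-\alpha})$ for some $\alpha>0$. The same holds for $W_k^tY$ if $\operatorname{rank}(X_{C_k}Y_{C_k}^T)=\operatorname{rank}Y$ at every accumulation point. In particular, it holds for $W^t$ in every regular run.*

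The rank condition allows for mean-subtracted patches, which do not span $\mathbb R^n$.

Call cluster $k$ *exact* if $G_k^t\to I/2$, and set

$$N_0=\frac{n(n-1)}{2(n-s)}.$$

**Theorem 2** *For all $Y$ outside a Lebesgue null set, every run has the following properties.*

(a) *Every cluster that is not exact is constant after finitely many iterations. Every exact cluster has at most $N_0$ members for all large $t$.*

(b) *The sequences $g^t$, $G_k^t$ and $\hat Y_i^t$ converge linearly. If the run is regular, so does $W^t$.*

(c) *If the run is regular and $2s\le n+1$, then $\Gamma^t$ is eventually constant and $(W^t,X^t)$ converges linearly.*

The null set does not depend on the initialization, which may therefore be computed from the data. For $n=64$ and $s=11$, the values used in the convergence experiments of Wen et al., we have $2s\le n+1$ and $\lfloor N_0\rfloor=38$.

**Theorem 3** *Let $2s\ge n+2$, $K=2$ and $N=2n+1$, and let $\lambda_0>0$ be arbitrary. There are a nonempty open set $\mathcal Y$ of data, a nonempty open set $\mathcal W$ of transforms, and labels $\Gamma^0$ with the following property. For all $Y\in\mathcal Y$ and $W^0\in\mathcal W$, the run with thresholded initial codes is regular, and one signal changes its label infinitely often. That signal is tied between the two clusters at every accumulation point.*

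**Corollary 1** *Fix $n$, $s$ and $\lambda_0$. The sequence $(W^t,X^t,\Gamma^t)$ converges in every regular run, for all $K,N$ and almost all data, if and only if $2s\le n+1$.*

Independent signals that are uniform on a large ball fall in $\mathcal Y$ with positive probability. This gives the next corollary.

**Corollary 2** *Conjecture 1 of Wen et al. (2015) is false, even for an initialization fixed before the data are drawn.*

Our last theorem gives a valid form of the conjecture. An accumulation point is *rigid* if, for each $k$, no nonzero skew-symmetric $A$ satisfies

$$|\operatorname{supp}X_i\cup\operatorname{supp}AX_i|\le s\quad\text{for all }i\in C_k.$$

In words, no infinitesimal rotation keeps all the codes of a cluster sparse. For $s=1$ the displayed condition forces $AX_i=0$, so every accumulation point of a regular run is rigid.

**Theorem 4** *For all $Y$ outside a Lebesgue null set, the following hold.*

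(a) *At every rigid accumulation point $(W,X,\Gamma)$ of every run, $(X,\Gamma)$ is the unique minimizer of $g(W,\cdot,\cdot)$. The function $f$ is analytic near $W$, with zero gradient and nonsingular Hessian at $W$. If the run is regular, it converges linearly to this point.*

(b) *For almost every $W^0$ and thresholded initial codes, consider a regular run with a rigid accumulation point. Suppose that, at every iteration and in every cluster, the update is unique and each coordinate belongs to at least $n$ supports. Then $\lim W^t$ is a strict local minimizer of $f$.*

Local minimality of $f$ allows the labels to change, whereas the local optimality statement of Wen et al. keeps them fixed.

### 4.2 Proofs

We establish the following facts in order.

(i) The square roots of the objective decrements are summable.

(ii) For generic data, a stationary Gram matrix other than $I/2$ determines the members of its cluster.

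(iii) For generic data, every $F_\omega$ has Łojasiewicz exponent $1/2$.

(iv) Two exact clusters can exchange a signal forever.

(v) For generic data, rigid stationary points have no ties.

#### 4.2.1 Proof of Theorem 1

Put $v_t=g^t-g^*$ and $\delta_t=g^t-g^{t+1}$.

**Lemma 2** *The transforms stay in a compact set of nonsingular matrices, and*

$$\|\nabla F_{\pi^t}(W^t)\|=O(\sqrt{\delta_t}).\tag{7}$$

*Moreover, $\sum_{\tau\ge t}\sqrt{\delta_\tau}=O(t^{-\alpha})$ for some $\alpha>0$. This tail and $v_t$ decay geometrically if every $F_\omega$ satisfies, near each of its stationary points $B_*$,*

$$|F_\omega(B)-F_\omega(B_*)|=O(\|\nabla F_\omega(B)\|^2).\tag{8}$$

*Proof* Every updated transform satisfies $Q\le g^0/(\lambda_0\min_i\|Y_i\|^2)$. Hence $W^t$ stays in a compact set $\mathcal K$ of tuples of nonsingular matrices.

The gradient of $g(\cdot,X^t,\Gamma^t)$ at $W^t$ is $\nabla F_{\pi^t}(W^t)$. The first two derivatives of these functions are uniformly bounded near $\mathcal K$. A gradient step with a small fixed step size therefore lowers $g$ by at least $c\|\nabla F_{\pi^t}(W^t)\|^2$, with $c>0$. The exact update does at least as well, which proves (7).

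Cover each of the finitely many compact sets $\mathcal K\cap\{F_\pi=g^*\}$ by finitely many neighborhoods from Lemma 10. For large $t$, the point $W^t$ lies in one of the neighborhoods belonging to $\pi^t$. Taking the largest exponent $\theta\in[1/2,1)$ and using (7), we get

$$v_t-v_{t+1}=\delta_t\ge c\,v_t^{2\theta}.$$

Thus $v_t$ decays geometrically if $\theta=1/2$, and is $O(t^{-1/(2\theta-1)})$ otherwise. While $v_t>0$, concavity gives

$$v_t^{1-\theta}-v_{t+1}^{1-\theta}\ge(1-\theta)v_t^{-\theta}\delta_t\ge c'\sqrt{\delta_t}.$$

The tail is therefore $O(v_t^{1-\theta})$.

Finally, summing (8) over clusters gives exponent $1/2$ at the stationary points of $F_\pi$. That exponent is trivially valid at all other points. □

Apply Lemma 1 with $T=W_k^t(W_k^{t+1})^{-1}$. The left side of (6) is at most $\delta_t$, so $\|T^TT-I\|=O(\sqrt{\delta_t})$. Hence

$$\|G_k^{t+1}-G_k^t\|=O(\sqrt{\delta_t}).\tag{9}$$

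Under the rank condition, $J=J^T$ has the same range as $W_k^{t+1}Y$ for large $t$, and its nonzero eigenvalues are bounded away from zero. The first term of (6) then gives

$$\|(W_k^{t+1}-W_k^t)Y\|=O(\sqrt{\delta_t}).\tag{10}$$

To treat $\mu_i^t$, put $k=\Gamma_i^t$ and $d_i=P_{S_i^t}W_k^{t+1}Y_i-X_i^t$. Let $\psi_i$ be the $i$th term of $g(W^{t+1},X^t,\Gamma^t)$. Then

$$\|d_i\|^2\le\psi_i-\mu_i^{t+1},\qquad\sum_i(\psi_i-\mu_i^{t+1})\le\delta_t,$$

and

$$\psi_i-\mu_i^t=Y_i^T(G_k^{t+1}-G_k^t)Y_i-2\langle X_i^t,d_i\rangle+\lambda_0\|Y_i\|^2\big(Q(W_k^{t+1})-Q(W_k^t)\big).$$

Since $Q$ is a smooth function of the Gram matrix, $|\mu_i^{t+1}-\mu_i^t|=O(\sqrt{\delta_t})$. Lemma 2 now proves Theorem 1. □

#### 4.2.2 Proof of Theorem 2

We first show that $G$ and $\Psi$ are controlled by $F$ and its first derivatives.

**Lemma 3** *Fix a cluster pattern and its data. Let $B,B'$ range over a compact set of nonsingular matrices, with primes denoting evaluation at $B'$. Then $\|G-G'\|+\|\Psi-\Psi'\|=O(\Delta)$, where*

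$$\Delta=|F-F'|+\|\nabla_YF-\nabla_YF'\|+\|\nabla F\|+\|\nabla F'\|.$$

*Proof* Equations (3) and (4) give

$$G-G'=(Q-Q')\frac{YY^T}{\|Y\|^2}+O(\Delta),\qquad\log\det G-\log\det G'=O(\Delta).$$

The difference of logarithms equals $\langle M,G-G'\rangle$, where $M=\int_0^1(G'+u(G-G'))^{-1}du$ is bounded and uniformly positive definite. Hence $Q-Q'=O(\Delta)$. This bounds $G-G'$, and (2) then bounds $\Psi-\Psi'$. □

**Lemma 4** *Fix a cluster pattern. For almost every $Y$, each stationary point $B_*$ has a neighborhood on which*

$$\|G-G_*\|+\|\Psi-\Psi_*\|=O(\|\nabla F(B)\|).\tag{11}$$

*For such $Y$, the stationary points have only finitely many Gram matrices.*

*Proof* Denote the left side of (11) by $D$. The bound fails at $B_*$ exactly when, for each $u\in(0,1)$, some nonsingular $B$ satisfies

$$\|B-B_*\|<u,\qquad\|\nabla F(B)\|<uD.$$

Since $\nabla F$ is rational, the data for which this occurs form a semialgebraic set.

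Suppose that this set is not null. By Lemmas 9 and 11, there are an open ball $U$ of data, an integer $p\ge1$, and an analytic map $B(Y,u)$ on $U\times(-u_0,u_0)$ with the following properties. The point $B_*=B(Y,0)$ is stationary, and

$$\|\nabla F(B(Y,u),Y)\|<u^pD\qquad(0<u<u_0).\tag{12}$$

Suppose $u^a$ divides the analytic map $\nabla F(B(Y,u),Y)$, and put $\tilde F(Y,u)=F(B(Y,u),Y)$. Since $\partial_u\tilde F=\langle\nabla F,\partial_uB\rangle$, the function $\tilde F(Y,u)-\tilde F(Y,0)$ is divisible by $u^{a+1}$. So is its gradient in $Y$. The chain rule gives

$$\nabla_Y\tilde F=\nabla_YF+(\partial_YB)^*\nabla F.$$

Therefore $\nabla_YF(B(Y,u),Y)-\nabla_YF(B_*,Y)=O(u^a)$, and Lemma 3 yields $D=O(u^a)$ for each $Y\in U$.

If this holds for every $a$, then $D=0$ by analyticity, contrary to (12). Otherwise take the largest $a$ for which $u^a$ divides the gradient, and choose $Y$ at which its coefficient is nonzero. This again contradicts (12), and (11) follows.

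By (11), $G$ is locally constant on the stationary set. That set is semialgebraic, so it has finitely many connected components. □

The next lemma is the reason that clusters stop changing.

**Lemma 5** *For almost every $Y\in\mathbb R^{n\times N}$, the following holds. Let $B$ and $B'$ be stationary for cluster patterns with signal sets $C$ and $C'$, and suppose that they have the same Gram matrix $G$.*

(a) *If $C=C'$, then $\Psi=\Psi'$, even if the supports differ.*

(b) *If $C\ne C'$, then $G=I/2$.*

*Proof* Fix the two cluster patterns. Suppose that a claim fails on a set of positive measure. By Lemma 9, it fails throughout a product $\prod_iU_i$ of open balls, with analytic choices $B(Y)$ and $B'(Y)$.

Put $d(Y)=(n-\log\det G(Y))/2$. By (4), $F(B(Y),Y_C)=\lambda d(Y)$. Differentiating in $Y_C$ and using stationarity gives

$$\nabla_{Y_C}F=2\lambda_0d\,Y_C+\lambda\nabla_{Y_C}d.\tag{13}$$

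If $C=C'$, the same formula holds for the second pattern. Since $Q(B)=Q(B')$, equation (2) gives $\Psi=\Psi'$. This proves (a).

For (b), assume by symmetry that $j\in C\setminus C'$. For almost every choice of the columns other than $Y_j$, Lemma 4 applies to $Y_{C'}$. Then $G$ takes finitely many values as $Y_j$ ranges over $U_j$. By continuity, $G$ is independent of $Y_j$ on the whole product, and so is $d$.

Substitute (13) into (3), and use $Q-d=\operatorname{tr}G-n/2$. This gives

$$2G-I+(\nabla_{Y_C}d)Y_C^T=(2\operatorname{tr}G-n)\frac{Y_CY_C^T}{\|Y_C\|^2}.$$

The left side is independent of $Y_j$, because $\nabla_{Y_j}d=0$ identically. The matrix $Y_CY_C^T/\|Y_C\|^2$ changes when $Y_j$ is turned slightly at constant norm. Hence $\operatorname{tr}G=n/2$, and (5) gives $G=I/2$. □

**Lemma 6** *Suppose (11) holds near a stationary point $B_*$. Then there are local analytic coordinates $(x,u)$ in which $F-F(B_*)=\sum_j\pm x_j^2$. In particular, (8) holds.*

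*Proof* The function $F+\lambda\log|\det B|$ is quadratic in $B$, so the trapezoid rule for its increment is exact. With $T=BB_*^{-1}$, this gives

$$F(B)-F(B_*)=\tfrac12\langle\nabla F(B),B-B_*\rangle+\lambda b(T),\tag{14}$$

where $b(T)=\frac12\operatorname{tr}(T-T^{-1})-\log\det T$.

The function $b$ vanishes on rotations. Its gradient is the transpose of $\frac12(I-T^{-1})^2$, which is $O(\|T-I\|^2)$. The distance from $T$ to its orthogonal polar factor is $O(\|G-G_*\|)$. By (11), therefore,

$$b(T)=O\big(\|B-B_*\|^2\,\|\nabla F(B)\|\big).\tag{15}$$

By Lemma 12, we can write $F-F(B_*)=\sum_j\pm x_j^2+\varphi(u)$ with $\varphi(u)=O(\|u\|^3)$. Suppose that $\varphi\ne0$, and let $\varphi_m$, with $m\ge3$, be its lowest nonzero homogeneous part.

Let $B(u)$ parametrize $\{x=0\}$. On this set, $\nabla F=O(\|u\|^{m-1})$ and $B(u)-B_*=\partial_uB(u)\,u+O(\|u\|^2)$. Euler's identity gives

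$$\langle\nabla F,B(u)-B_*\rangle=m\varphi_m(u)+O(\|u\|^{m+1}).$$

Comparing terms of degree $m$ in (14), using (15), gives $\varphi_m=(m/2)\varphi_m$. This is impossible for $m\ge3$. □

We now fix the null set. The $m$-tuples of signals that some orthogonal matrix makes $s$-sparse form a semialgebraic set of dimension at most $n(n-1)/2+ms$. This is less than $mn$ when $m>N_0$. Thus, for almost every $Y$,

$$\text{no orthogonal matrix makes more than }N_0\text{ of the signals }s\text{-sparse.}\tag{16}$$

Take $Y$ satisfying (16) and the conclusions of Lemmas 4 and 5 for all cluster patterns.

Call a cluster pattern *recurrent for $k$* if cluster $k$ has that pattern infinitely often. Eventually only recurrent patterns occur. Along the times at which such a pattern occurs, every accumulation point of $W_k^t$ is stationary for it, by (7). Each of these points has Gram matrix $G_k^\infty=\lim G_k^t$.

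*Part (a).* If $k$ is exact, these stationary points have $E=0$ by (5). Then (16) bounds the cluster size by $N_0$.

If $k$ is not exact, Lemma 5(b) shows that it has at most one recurrent nonempty signal set. It remains to exclude alternation between that set and the empty set.

A signal that visits an exact cluster infinitely often has $\lim\mu_i^t=\lambda_0Q_0\|Y_i\|^2$. A signal that visits a non-exact cluster infinitely often has a strictly larger limit. By Theorem 1, no signal does both.

Suppose that a non-exact cluster $k$ is nonempty at a large time $t$ and empty at time $t+1$. Each $i\in C_k^t$ moves to some non-exact cluster $l$. The only recurrent nonempty set of $l$ contains $i$, so $l$ was empty at time $t$. Hence

$$\mu_i(W_k^t)\le\mu_i(W_l^t)=\mu_i(W_l^{t+1})\le\mu_i(W_k^{t+1}).$$

One inequality is strict, because ties go to the smaller index. Summing over $i\in C_k^t$ shows that the transform update increased the cost of this cluster, which is impossible. Thus every non-exact cluster is eventually constant.

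*Part (b).* Lemmas 2 and 6, with (9) and (10), prove the claims for $g^t$, $G_k^t$ and $W^t$. For $k=\Gamma_i^t$, we have

$$\hat Y_i^t=Y_i-(G_k^t)^{-1}\Psi_i^t,\qquad \Psi_i^t=(W_k^t)^T(W_k^tY_i-X_i^t).$$

At the stationary accumulation points described above, the column $\Psi_i$ has a single value $\Psi_i^\infty$. For signals that end in a non-exact cluster, this follows from part (a) and Lemma 5(a). For all other signals, the value is zero.

Cover the compact set of accumulation points of each recurrent pattern by finitely many neighborhoods from Lemma 4. By (7), $\|\Psi_i^t-\Psi_i^\infty\|=O(\sqrt{\delta_t})$. Hence $\hat Y_i^t$ converges linearly.

*Part (c).* In a regular run, every cluster eventually has at least $n$ members. If an exact cluster is not eventually constant, it has two different recurrent signal sets. Their union has at least $n+1$ members, and the orthogonal matrix $\sqrt2\lim W_k^t$ makes all of them $s$-sparse. By (16),

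$$2(n-s)(n+1)\le n(n-1).$$

This is false when $2s\le n+1$. So all labels are eventually constant, and $X_i^t=W^t_{\Gamma_i^t}\hat Y_i^t$ converges linearly. □

#### 4.2.3 Proof of Theorem 3

We construct two clusters that each have $n$ private signals and compete for one shared signal. Both transforms approach exact fits. A transform that is much closer to its limit wins the shared signal, but holding that signal slows it down.

*A reference cluster.* Put $r=n-s$, so that $2r\le n-2$. Choose disjoint $r$-element sets $R_0,R_1\subset\{2,\dots,n\}$. For $2\le i\le n$, let $R_i$ consist of the $r$ successors of $i$ in the cyclic order on $\{2,\dots,n\}$. Let $S_i=\{1,\dots,n\}\setminus R_i$.

Put $a(0)=1$ and $a(i)=i$ for $i\ge1$. Since $2r<n-1$, the unordered pairs

$$\{a(i),b\},\qquad 0\le i\le n,\quad b\in R_i,\tag{17}$$

are all distinct. With parameters $0<\varepsilon\le w\le1/2$ and standard basis vectors $e_i$, set

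$$\bar y_0=\sqrt w\,e_1,\qquad\bar y_1=\sqrt\varepsilon\,e_1,\qquad\bar y_i=e_i\ \ (i\ge2),\qquad\bar B=I/\sqrt2.$$

For $\chi\in\{0,1\}$, consider the cluster containing $y_1,\dots,y_n$, together with $y_0$ if $\chi=1$. Let $U_\chi(B,y)$ be its transform update for the codes $P_{S_i}By_i$. At $(\bar B,\bar y)$, we have $X_CY_C^T=\operatorname{diag}(m_a)/\sqrt2$, where

$$m_1=\varepsilon+\chi w,\qquad m_a=1\ \ (a\ge2),\qquad\lambda=\lambda_0(n-1+m_1).$$

Hence $U_\chi$ is uniquely defined and analytic near this point.

Define $\Sigma=2BB^T-I$ and, for $b\in R_i$,

$$p_{bi}=\sqrt2\,(By_i)_b/\|\bar y_i\|,\qquad p'_{bi}=p_{bi}-\Sigma_{b,a(i)}.$$

Collect these functions into $\Phi(B,y)=(q,\sigma,\xi)$ as follows.

- The vectors $q$ and $\sigma$ have entries $-p'_{b1}$ and $\Sigma_{b1}$, respectively, for $b\in R_1$.
- The vector $\xi$ contains $p_{bi}$ and $p'_{bi}$ for $i\ne1$ and $b\in R_i$. It also contains $\Sigma_{ab}$ for all $a\le b$ such that $\{a,b\}$ is not listed in (17).

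Thus $\Phi=0$ exactly when $\sqrt2B$ is orthogonal and each $By_i$ is supported on $S_i$. Both maps $U_\chi$ fix every such $B$.

Write $B=(I+D)/\sqrt2$. At $(\bar B,\bar y)$, the differentials in $B$ of $\Sigma$, $p_{bi}$ and $p'_{bi}$ are $D+D^T$, $D_{b,a(i)}$ and $-D_{a(i),b}$. Because the pairs (17) are distinct, $\Phi$ is a submersion in $B$.

**Lemma 7** *One can choose $w$, $\varepsilon$, and constants $0<a_-<a_+$, $0<d_1<d_0<1$ and $0<\gamma<1$, such that*

$$e^{2\varepsilon}\gamma^{(d_0-d_1)/4}<1\tag{18}$$

*and the following holds. For each $\eta>0$, there is a neighborhood $\mathcal N$ of $(\bar B,\bar y)$ on which $\|U_\chi(B,y)-B\|=O(\|\Phi\|)$. If $(B,y)\in\mathcal N$ and*

$$q\ne0,\qquad a_-\varepsilon\|q\|\le\|\sigma\|\le a_+\varepsilon\|q\|,\qquad\|\xi\|_\infty\le\|q\|,\tag{19}$$

*then $(q^+,\sigma^+,\xi^+)=\Phi(U_\chi(B,y),y)$ satisfies*

$$a_-\varepsilon\|q^+\|<\|\sigma^+\|<a_+\varepsilon\|q^+\|,\tag{20}$$

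$$\frac1\varepsilon\log\frac{\|q\|}{\|q^+\|}\in\begin{cases}(d_0,2),&\chi=0,\\(0,d_1),&\chi=1,\end{cases}\tag{21}$$

$$\frac{\|\xi^+\|_\infty}{\|q^+\|}\le e^{2\varepsilon}\gamma^\chi\frac{\|\xi\|_\infty}{\|q\|}+\eta.\tag{22}$$

*Proof* We first treat the linearization at $(\bar B,\bar y)$. The update solves

$$2B_+(Y_CY_C^T+\lambda I)-\lambda B_+^{-T}=2X_CY_C^T.$$

Its linearization is

$$m_aD^+_{ba}+\lambda(D^+_{ba}+D^+_{ab})=m'_{ba}D_{ba}.$$

Here $m'_{ba}$ is the sum of $\|\bar y_i\|^2$ over the members of the cluster with $a(i)=a$ and $b\in S_i$. For a pair outside (17), including $a=b$, we obtain

$$\Sigma^+_{ab}=\frac{\Sigma_{ab}}{1+\lambda/m_a+\lambda/m_b}.\tag{23}$$

For $b\in R_i$, put $a=a(i)$ and $\Delta_a=m_a+\lambda+\lambda m_a$. Dropping the indices $bi$, we obtain

$$p^+=\frac{(1+\lambda)m_a\kappa p+\lambda p'}{\Delta_a},\qquad p'^+=\frac{\lambda m_a\kappa p+(m_a+\lambda)p'}{\Delta_a}.\tag{24}$$

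In this formula, $\kappa=\varepsilon/m_1$ for $i=0$, $\kappa=\chi w/m_1$ for $i=1$, and $\kappa=0$ for $i\ge2$.

Both expressions in (24) are convex combinations of $\kappa p$ and $p'$, and $0\le\kappa\le1$. If $\chi=1$ and $i\ne1$, then $\kappa\le1/2$, and the weight on $\kappa p$ is at least $(1+1/\lambda_0+1/w)^{-1}$. The factor in (23) is at most $1/(1+2\lambda_0)$. Hence

$$\|\xi^+\|_\infty\le\gamma^\chi\|\xi\|_\infty\tag{25}$$

for some $\gamma<1$ that depends on $w$ and $\lambda_0$, but not on $\varepsilon$.

For $i=1$, equation (24) becomes

$$\sigma^+=\frac{\varepsilon q+\chi w\sigma}{\Delta_1},\qquad q^+=q-\lambda\sigma^+.\tag{26}$$

Put $\Lambda_\chi=\lambda_0(n-1+\chi w)$ and $a_+=1/\Lambda_1+1/2$. Fix $w$ so small that $a_+>1/\Lambda_0$ and $wa_+\le1/2$. Then

$$d_*:=\frac{1+wa_+}{1+w+w/\Lambda_1}<1.$$

Fix $d_*<d_1<d_0<1$.

Under (19), we have $w\|\sigma\|\le\varepsilon\|q\|/2$. Since $\lambda<\Delta_1\le1+2n\lambda_0$, equation (26) gives

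$$\|q^+\|<\|q\|,\qquad\|\sigma^+\|\ge\frac{\varepsilon\|q\|}{2(1+2n\lambda_0)}.$$

The lower bound in (20) therefore holds with $a_-=1/(4+8n\lambda_0)$. As $\varepsilon\to0$, uniformly under (19),

$$\lambda\sigma^+=(1+o(1))\varepsilon q\quad(\chi=0),\qquad\lambda\|\sigma^+\|\le(d_*+o(1))\varepsilon\|q\|\quad(\chi=1).$$

Since $\lambda\ge\Lambda_0>1/a_+$, these estimates give (21) and the upper bound in (20) for small $\varepsilon$. Fix such an $\varepsilon$ that also satisfies (18). Equation (25) then gives (22) with $\eta=0$.

We pass to the nonlinear maps. Complete $(\Phi,y)$ to a system of local coordinates. Both $\Phi(U_\chi(B,y),y)$ and $U_\chi(B,y)-B$ vanish on $\{\Phi=0\}$. Integrating their derivatives along the $\Phi$ coordinates gives

$$\Phi(U_\chi(B,y),y)=A_\chi(B,y)\Phi(B,y),\qquad U_\chi(B,y)-B=O(\|\Phi\|).$$

Here $A_\chi$ is continuous, and $A_\chi(\bar B,\bar y)$ is the linear map just analyzed. Conditions (19)–(22) are homogeneous, and the slice $\|q\|=1$ of (19) is compact. The strict inequalities (20) and (21), and (22) with slack $\eta$, thus persist on a neighborhood. □

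*Choice of constants.* Near $(\bar B,\bar y)$, the cost of $y_0$ on the support $S_0$ exceeds its least possible value by

$$\nu=\|(I-P_{S_0})By_0\|^2+\tfrac12\lambda_0\|y_0\|^2\big(\operatorname{tr}\Sigma-\log\det(I+\Sigma)\big).$$

On a fixed neighborhood, $c^{-1}\|\sigma\|^2\le\nu\le c\|\Phi\|^2$ for some $c$. Under (19), $\nu$ is therefore comparable to $\|q\|^2$. So there is $\beta>0$ such that, for any two states satisfying (19),

$$\log(\|q_1\|/\|q_2\|)>\beta\quad\Longrightarrow\quad\nu_1>\nu_2.\tag{27}$$

Put $d=d_0-d_1$. By (18), we can choose an integer $L$ with

$$\frac{dL}{4}\ge\frac{2\beta+4\varepsilon}{\varepsilon},\qquad\big(e^{2\varepsilon}\gamma^{d/4}\big)^L\le\frac12.$$

Set $j_0=e^{-2\varepsilon L}/2$ and $\eta=j_0e^{-2\varepsilon L}/(2L)$. Take $\mathcal N$ from Lemma 7, inside the fixed neighborhood above. Shrink it so that $X_CY_C^T$ is uniformly nonsingular on it.

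*Two clusters.* Choose $z$ close to $\bar y$, with $(\bar B,z)\in\mathcal N$ and $\operatorname{supp}z_i=S_i$ for all $i$. Then $\Phi(\bar B,z)=0$. None of the vectors $z_1,\dots,z_n,e_1,\dots,e_n$ is parallel to $z_0$.

On the connected group of rotations $O$ that fix $z_0$, every entry of $Oz_i$ and of $O^Tz_i$, for $i\ge1$, is consequently a nonconstant analytic function. Choose $O$ for which all these entries are nonzero. Index the signals from $0$ to $2n$, and put

$$Y^*=(z_0,z_1,\dots,z_n,Oz_1,\dots,Oz_n),\qquad W^*=(\bar B,\bar BO^T).$$

At this point, each private signal has zero residual in its intended transform and a positive residual in the other. Thus, on a neighborhood $\mathcal V$ of $(W^*,Y^*)$:

- for $1\le i\le n$, signals $i$ and $n+i$ strictly prefer clusters 1 and 2, respectively, with support $S_i$;
- signal $0$ has the unique optimal support $S_0$ in both transforms.

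Describe the first cluster by $(W_1;Y_0,\dots,Y_n)$, and the second by $(W_2O;O^TY_0,O^TY_{n+1},\dots,O^TY_{2n})$. Shrink $\mathcal V$ so that both descriptions lie in $\mathcal N$. Within $\mathcal V$, the algorithm applies $U_1$ to the cluster holding signal $0$ and $U_0$ to the other.

*Perpetual switching.* Let $(q_k^t,\sigma_k^t,\xi_k^t)$ be the two states, and put $x_t=\log(\|q_1^t\|/\|q_2^t\|)$. Suppose that initially both states satisfy (19), with $\|\xi\|_\infty\le j_0\|q\|$, and that $|x_0|<\beta$. Give the private signals their intended labels, and give signal $0$ the label 1. We argue by induction over blocks of $L$ steps, as long as the run stays in $\mathcal V$.

Within a block, (20) and (22) preserve (19), because

$$\|\xi\|_\infty/\|q\|\le e^{2\varepsilon L}(j_0+L\eta)\le1.$$

By (21), $x_t$ increases by an amount in $(\varepsilon d,2\varepsilon)$ when cluster 1 holds signal $0$. It decreases by such an amount otherwise. With (27) and its mirror image, this keeps $|x_t|\le\beta+2\varepsilon$.

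Let cluster $k$ hold signal $0$ for $L_k$ steps of the block. Then

$$dL_1-2L_2\le(2\beta+4\varepsilon)/\varepsilon\le dL/4.$$

Since $L_1+L_2=L$ and $d<1$, we get $L_2\ge dL/4$. By symmetry, $L_1\ge dL/4$. At the end of the block, (22) gives, for each cluster,

$$\|\xi\|_\infty/\|q\|\le\big(e^{2\varepsilon}\gamma^{d/4}\big)^Lj_0+Le^{2\varepsilon L}\eta\le j_0.$$

This closes the induction. Both labels of signal $0$ occur in every block.

By (21), the product $\|q_1^t\|\|q_2^t\|$ is multiplied by at most $e^{-\varepsilon d_0}$ at each step. Since $x_t$ is bounded, both factors decay geometrically. The total movement of the transforms is therefore $O(\|q_1^0\|+\|q_2^0\|)$, with a uniform constant. A run that meets the initial conditions sufficiently close to $(W^*,Y^*)$ never leaves $\mathcal V$.

Since $\Phi$ is a submersion, there are matrices $B^0$ arbitrarily close to $\bar B$ with

$$\Phi(B^0,z)=(q,\sigma,0),\qquad a_-\varepsilon\|q\|<\|\sigma\|<a_+\varepsilon\|q\|.$$

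All the initial conditions hold strictly at $W^0=(B^0,B^0O^T)$ and $Y=Y^*$. They therefore hold on a product neighborhood $\mathcal W\times\mathcal Y$.

The resulting runs are regular by the choice of $\mathcal N$. Both limiting transforms satisfy $\Phi=0$, so both give signal $0$ the cost $\lambda_0Q_0\|Y_0\|^2$. This is the asserted tie. □

#### 4.2.4 Proof of Theorem 4

Let $B$ be stationary for $F_\omega$, and put $X=BY-E$. Call $B$ *$\omega$-rigid* if no nonzero skew-symmetric $A$ satisfies $\operatorname{supp}AX_i\subset S_i$ for all $i\in C$.

**Lemma 8** *For almost every $Y$, there are finitely many $\omega$-rigid stationary points. At each of them, $|X_{ai}|\ne|E_{bi}|$ whenever $i\in C$, $a\in S_i$ and $b\notin S_i$.*

*Proof* Put $Z=X+E$. By (2), stationarity means

$$\lambda BB^T=\lambda I/2-EZ^T.\tag{28}$$

Thus $EX^T$ is symmetric, or equivalently, $\langle E,AX\rangle=0$ for every skew-symmetric $A$. Rigidity says that these are $n(n-1)/2$ independent linear conditions on $E$. The pairs $(X,E)$ with the prescribed supports, with $X$ rigid, and satisfying these conditions therefore form a semialgebraic vector bundle $\mathcal B$ of dimension $n|C|-n(n-1)/2$.

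The pair $(X,E)$ determines $BB^T$. Indeed, (28) and $\lambda=\lambda_0\|B^{-1}Z\|^2$ give

$$1/\lambda_0=\operatorname{tr}\big(Z^T(\lambda I/2-EZ^T)^{-1}Z\big).$$

The right side is strictly decreasing in $\lambda$ where the inverted matrix is positive definite. So $\lambda$ is determined, and (28) determines $BB^T$.

Since $Y=B^{-1}Z$, the map $(B,Y)\mapsto(X,E)$ has fibers of dimension at most $n(n-1)/2$. The set of rigid stationary pairs $(B,Y)$ thus has dimension at most $n|C|$. Its fiber over almost every $Y$ is finite.

A condition $|X_{ai}|=|E_{bi}|$ defines a subset of $\mathcal B$ with empty interior. To leave it, move slightly in the bundle so that $X_{ai}\ne0$, and then rescale $E$. The corresponding pairs $(B,Y)$ have dimension less than $n|C|$, so their data form a null set. □

We next exclude ties between clusters. Fix cluster patterns on disjoint sets $C,C'$, a signal $j\in C$, and a support $S$. Let $\mathcal T$ be the set of data for which rigid stationary points $B,B'$ of these patterns satisfy

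$$\mu_j(B,S_j)=\mu_j(B',S).$$

This set is measurable, since it is the projection of a locally closed set.

Replacing $Y_{C'}$ by $OY_{C'}$, for a rotation $O$, replaces the rigid stationary points $B'$ by $B'O^T$. It leaves $Y_j$ and the points $B$ unchanged. The analytic function $O\mapsto\mu_j(B'O^T,S)$ is nonconstant on $SO(n)$, because its residual term takes both zero and positive values.

Whenever the two sets of rigid stationary points are finite, the rotated data therefore lie in $\mathcal T$ only for a Haar null set of $O$. These rotations preserve Lebesgue measure, so $\mathcal T$ is null by Fubini's theorem.

Take $Y$ outside all these null sets and those of Lemma 8 and Theorem 2. We may also assume that any $n$ signals are linearly independent.

*Part (a).* Choose a subsequence converging to the rigid accumulation point, along which the pattern $\pi$ is constant. Then $\pi$ is optimal at $W$. Rigidity excludes empty clusters, and by (7) each $W_k$ is a rigid stationary point of its cluster pattern.

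We have excluded ties in both supports and labels. So $\pi$ is the unique optimal pattern at $W$, and $f=F_\pi$ nearby. Rigidity is an open condition, so Lemma 8 shows that each $W_k$ is an isolated stationary point. The normal form of Lemma 6 then has no $u$ coordinates, and the Hessian is nonsingular.

In a regular run, $W^t\to W$ linearly. Hence $\pi^t=\pi$ eventually, and the codes converge linearly too.

*Part (b).* For a pattern $\pi$, let $U_\pi$ be the map that codes on the prescribed supports and then updates the transforms. Where the update is unique, its derivative is $\mathcal H^{-1}\mathcal M$. Here $\mathcal H$ is the positive definite Hessian of the update problem, and $\mathcal M$ has quadratic form

$$V\mapsto2\sum_i\|P_{S_i}V_{\Gamma_i}Y_i\|^2.$$

The assumption on the supports makes $\mathcal M$ positive definite. Thus $U_\pi$ is a local diffeomorphism.

At the limit, the Hessian of $f$ is $\mathcal H-\mathcal M$, which is nonsingular. If it is not positive definite, $\mathcal H^{-1}\mathcal M$ has an eigenvalue greater than one. By Lemma 13, a late iterate then lies in a null set determined by the limit and its pattern.

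There are finitely many such limits and countably many finite sequences of earlier patterns. Preimages of null sets under local diffeomorphisms are null. The exceptional initializations therefore form a null set. □

## 5 Conclusions

We strengthened the OCTOBOS guarantee from a description of accumulation points to convergence of whole sequences. For almost all data the rate is linear, and only small, exactly fitted clusters can keep changing. Generic convergence of all the variables in regular runs holds precisely when $2s\le n+1$. Above this threshold, ties occur with positive probability.

Some questions remain open. We have not decided the no-ties conjecture at non-rigid accumulation points when $2s\le n+1$. Our rate constants are not explicit. Data confined to a null set, such as mean-subtracted patches, are covered by Theorem 1 but not by the generic results.

## Appendix: Useful Lemmas

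The first lemma collects standard facts (Bochnak et al. 1998; van den Dries 1998).

**Lemma 9** *Sets defined by first-order formulas in polynomial inequalities are semialgebraic, and have finitely many connected components. A semialgebraic subset of a $d$-dimensional semialgebraic manifold has empty interior exactly when its dimension is less than $d$. In $\mathbb R^d$, this is equivalent to being Lebesgue null. A semialgebraic surjection has a semialgebraic section. If all its fibers have dimension $p$, the dimension of its domain exceeds that of its image by $p$. A semialgebraic map is analytic on each cell of a suitable cylindrical decomposition of its domain.*

The next result is the gradient inequality of Łojasiewicz (1963).

**Lemma 10** *If $F$ is analytic near $x_*$, there are $\theta\in[1/2,1)$ and $c>0$ such that $|F(x)-F(x_*)|^\theta\le c\|\nabla F(x)\|$ near $x_*$.*

The following is the semialgebraic case of the Puiseux theorem with parameters (Pawłucki 1984), applied after a cell decomposition.

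**Lemma 11** *Let $U\subset\mathbb R^d$ be nonempty and open, and let $\phi:U\times(0,1)\to\mathbb R^m$ be bounded and semialgebraic. There are an open ball $U'\subset U$, an integer $p\ge1$ and $u_0>0$ such that $\phi(y,u^p)$, for $0<u<u_0$, extends analytically to $U'\times(-u_0,u_0)$.*

We also use the splitting lemma (Arnold et al. 1985).

**Lemma 12** *Near a stationary point $x_*$ of an analytic function $F$, there are analytic coordinates $(x,u)$ centered at $x_*$ in which $F-F(x_*)=\sum_j\pm x_j^2+\varphi(u)$, with $\varphi(u)=O(\|u\|^3)$.*

The last result follows from the center-stable manifold theorem (Shub 1987, Theorem III.7).

**Lemma 13** *Suppose that a smooth local diffeomorphism has a fixed point at which its derivative has an eigenvalue of modulus greater than one. For some neighborhood of that point, the points whose forward orbits stay in the neighborhood form a null set.*

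## References

Absil, P.-A., Mahony, R., & Andrews, B. (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, 16(2), 531–547.

Arnold, V. I., Gusein-Zade, S. M., & Varchenko, A. N. (1985). *Singularities of differentiable maps*, Vol. I. Birkhäuser.

Attouch, H., & Bolte, J. (2009). On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Mathematical Programming*, 116, 5–16.

Attouch, H., Bolte, J., Redont, P., & Soubeyran, A. (2010). Proximal alternating minimization and projection methods for nonconvex problems. *Mathematics of Operations Research*, 35(2), 438–457.

Bao, C., Ji, H., & Shen, Z. (2015). Convergence analysis for iterative data-driven tight frame construction scheme. *Applied and Computational Harmonic Analysis*, 38(3), 510–523.

Bochnak, J., Coste, M., & Roy, M.-F. (1998). *Real algebraic geometry*. Springer.

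Ding, L., Chen, Z., Wang, X., & Yin, W. (2024). Efficient algorithms for sum-of-minimum optimization. arXiv:2402.07070.

Drusvyatskiy, D., Ioffe, A. D., & Lewis, A. S. (2016). Generic minimizing behavior in semialgebraic optimization. *SIAM Journal on Optimization*, 26(1). arXiv:1504.07694.

Hironaka, H. (1977). Stratification and flatness. In *Real and complex singularities (Oslo 1976)*. Sijthoff and Noordhoff.

Lee, J. D., Simchowitz, M., Jordan, M. I., & Recht, B. (2016). Gradient descent only converges to minimizers. In *Conference on Learning Theory*.

Łojasiewicz, S. (1963). Une propriété topologique des sous-ensembles analytiques réels. In *Les équations aux dérivées partielles* (pp. 87–89). CNRS.

Pawłucki, W. (1984). Le théorème de Puiseux pour une application sous-analytique. *Bulletin of the Polish Academy of Sciences, Mathematics*, 32, 555–560.

Portales, L., Cazelles, E., & Pauwels, E. (2024). On the sequential convergence of Lloyd's algorithms. arXiv:2405.20744.

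Ravishankar, S., & Bresler, Y. (2015). $\ell_0$ sparsifying transform learning with efficient optimal updates and convergence guarantees. *IEEE Transactions on Signal Processing*, 63(9). arXiv:1501.02859.

Ravishankar, S., & Bresler, Y. (2016). Data-driven learning of a union of sparsifying transforms model for blind compressed sensing. *IEEE Transactions on Computational Imaging*, 2(3). arXiv:1511.01289.

Ravishankar, S., Ma, A., & Needell, D. (2020). Analysis of fast structured dictionary learning. *Information and Inference*, 9(4). arXiv:1805.12529.

Selim, S. Z., & Ismail, M. A. (1984). K-means-type algorithms: A generalized convergence theorem and characterization of local optimality. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 6(1), 81–87.

Shub, M. (1987). *Global stability of dynamical systems*. Springer.

van den Dries, L. (1998). *Tame topology and o-minimal structures*. Cambridge University Press.

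Wen, B., Ravishankar, S., & Bresler, Y. (2015). Structured overcomplete sparsifying transform learning with convergence guarantees and applications. *International Journal of Computer Vision*, 114, 137–167.

Wen, B., Ravishankar, S., & Bresler, Y. (2017). FRIST: Flipping and rotation invariant sparsifying transform learning and applications. *Inverse Problems*, 33(7). arXiv:1511.06359.
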